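\documentclass[a4paper,12pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Op}{\mathrm{Op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title[Nearly optimal higher order concentration]
{Nearly optimal higher order concentration under Poincar\'e-type inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove multilevel concentration bounds of any order $d$ for
$\mathcal{C}^d$-smooth functions under a probability measure satisfying a
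Poincar\'e-type inequality. In the estimate of the $L^p$-norm, a tensor norm
given by a partition into $j$ blocks carries the factor $p^j$, times a power of
$\log p$ for derivatives of order at least four. For every polynomial, the
expression without logarithms is also a lower bound under a suitable measure,
up to a constant depending on the degree. For functions with bounded $d$-th
derivative, we moreover find the optimal range of exponential moments of
$|f|^{1/d}$.
\end{abstract}

\maketitle

\section{Introduction}

This note deals with concentration of measure for functions which need not be
Lipschitz, but whose derivatives up to some order $d$ are under control. We ask
which moment and tail bounds hold if nothing is known about the underlying
measure apart from a spectral gap.

For Gaussian chaos, C.~Borell as well as M.\,A.~Arcones and E.~Gin\'e
(cf.~\cite{A-G}) described the moments by expected operator norms of random
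tensors. R.~Lata{\l}a \cite{L} replaced these expectations by norms of the
coefficients. R.~Adamczak and P.~Wolff \cite{A-W} carried his upper bound over
to smooth functions under Sobolev-type inequalities, see also \cite{A-B-W}.
Bounds in terms of operator norms of derivatives were obtained by
S.\,G.~Bobkov, F.~G\"otze and H.~Sambale \cite{B-G-S} under a logarithmic
Sobolev inequality, and by F.~G\"otze and H.~Sambale \cite{G-S} under a
Poincar\'e-type inequality. We refer to \cite{S} for a survey and to \cite{Me}
for recent results on independent variables.

Let us fix the notation. A Borel probability measure $\mu$ on an open set
$G \subset \R^n$ satisfies a \emph{Poincar\'e-type inequality} with constant
$\sigma^2$, where $\sigma>0$, if
\begin{equation}\label{PI}
\Var_\mu(g) \le \sigma^2 \int |\nabla g|^2\, d\mu
\end{equation}
for all bounded smooth $g \colon G \to \R$. Let $P_k$ be the set of partitions
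of $\{1,\dots,k\}$, and let $|\cJ|$ be the number of blocks of $\cJ \in P_k$.
For a tensor $T \in \R^{n_1}\otimes\dots\otimes\R^{n_k}$, put
$$
|T|_\cJ = \sup \Big\{ \sum_{i_1,\dots,i_k} T_{i_1 \dots i_k}
\prod_{J \in \cJ} v^J_{(i_l)_{l \in J}} \ \colon\
|v^J| \le 1 \text{ for all } J \in \cJ \Big\},
$$
where $|v^J|$ is the Euclidean norm of the array $v^J$. A single block gives
the Hilbert--Schmidt norm $|T|_\HS$, and the partition into singletons gives
the operator norm $|T|_\Op$. For a tensor-valued function $F$, we write
$\|F\|_{\cJ,p}$ for the $L^p(\mu)$-norm of $|F|_\cJ$. The tensor of the
$k$-fold partial derivatives of $f$ is denoted by $f^{(k)}$. Constants $C$ are
absolute and constants $C_d$ depend on $d$ only. Both may change from line to
line.

Assume \eqref{PI}, and let $f \in \mathcal{C}^d(G)$ have mean zero. Theorem 1.1
in \cite{G-S} states that $\int \exp(c|f|^{1/d}/\sigma)\,d\mu \le 2$ with
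$c = 1/(12\e)$, provided that $\|f^{(d)}\|_{\Op,\infty} \le 1$ and
$\|f^{(k)}\|_{\Op,2} \le \sigma^{d-k}$ for $1\le k<d$. It is derived there from
the inequality
\begin{equation}\label{GS}
\|f\|_p \le \sum_{k=1}^{d-1} \Big(\frac{\sigma p}{\sqrt2}\Big)^k
\|f^{(k)}\|_{\Op,2} + \Big(\frac{\sigma p}{\sqrt2}\Big)^d \|f^{(d)}\|_{\Op,p},
\qquad p \ge 2.
\end{equation}
The lower order terms in \eqref{GS} are moments of operator norms of random
tensors, which are hard to evaluate even for polynomials. For centered
derivatives, they are estimated in \cite{G-S} by Hilbert--Schmidt norms, so that
$\|f^{(d)}\|_{\HS,2}$ receives the factor $p^{d-1}$. On the other hand, for
$G=\R^n$, Theorem 3.3 in \cite{A-W} gives
\begin{equation}\label{AW}
\|f\|_p \le C_d \sum_{k=1}^{d-1} \sum_{\cJ \in P_k} \sigma^k
p^{\frac{k+|\cJ|}{2}} \Big| \int f^{(k)} d\mu \Big|_\cJ
+ C_d \sum_{\cJ \in P_d} \sigma^d p^{\frac{d+|\cJ|}{2}} \|f^{(d)}\|_{\cJ,p}.
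\end{equation}

We show that the correct power of $p$ is $|\cJ|$, whatever the order $k$ of the
derivative. For $\cJ \in P_k$, set
$$
a_\cJ = \Big| \int f^{(k)} d\mu \Big|_\cJ \quad \text{if } k<d, \qquad\quad
a_\cJ = \|f^{(d)}\|_{\cJ,2} \quad \text{if } k=d.
$$
These numbers are well defined and finite as soon as
$\|f^{(d)}\|_{\Op,2}<\infty$, cf.\ Lemma \ref{lip}. Our bound contains
logarithmic factors, whose exponents may be taken from either of the functions
$$
\theta_1(k,j) = \frac{k-j}{2}\, 1_{\{k \ge 4\}}, \qquad\quad
\theta_2(k,j) = \frac{(k-3)_+ (j-2)_+}{2}.
$$

\begin{theorem}\label{main}
Let $\mu$ satisfy \eqref{PI} on an open set $G \subset \R^n$, and let
$f \in \mathcal{C}^d(G)$ with $\|f^{(d)}\|_{\Op,2}<\infty$ and
$\int f\,d\mu = 0$. Let $\theta = \theta_1$ or $\theta = \theta_2$. Then, for
all $p \ge 2$,
$$
\|f\|_p \le (\sigma p)^d\, \|f^{(d)}\|_{\Op,p} +
C_d \sum_{k=1}^d \sum_{\cJ \in P_k} \sigma^k\, p^{|\cJ|}\,
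(\log \e p)^{\theta(k,|\cJ|)}\, a_\cJ .
$$
In particular, no logarithms occur if $d \le 3$.
\end{theorem}

With $\theta_1$, the excess factor $p^{(k-|\cJ|)/2}$ in \eqref{AW} turns into
$(\log \e p)^{(k-|\cJ|)/2}$, or into $1$ if $k \le 3$. Moreover, apart from the
operator norm, the norms of $f^{(d)}$ are needed in $L^2$ only. With
$\theta_2$, all terms with one or two blocks are free of logarithms, in every
order. For $d \le 2$, the theorem follows at once from \eqref{GS} and
\eqref{PI}. To our knowledge it is new for every $d \ge 3$.

Up to the logarithms, Theorem \ref{main} is sharp for each individual
polynomial:

\begin{theorem}\label{lower}
For every polynomial $f$ on $\R^n$ of degree at most $d$, there is a
probability measure $\mu$ on $\R^n$ which satisfies \eqref{PI} with
$\sigma^2 = 8$ and such that, for all $p \ge 2$,
$$
\Big\| f - \int f\,d\mu \Big\|_p \ge \frac{1}{C_d}
\sum_{k=1}^d \sum_{\cJ \in P_k} p^{|\cJ|}\, \Big| \int f^{(k)} d\mu \Big|_\cJ .
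$$
\end{theorem}

Thus the two bounds match up to absolute constants for $d \le 3$. We do not
know whether the logarithms can be removed altogether for $d \ge 4$.

Next we return to exponential moments. The following result weakens the
assumptions of Theorem 1.1 in \cite{G-S} and gives the optimal range of the
constant $c$.

\begin{theorem}\label{expo}
Let $\mu$ satisfy \eqref{PI} on an open set $G \subset \R^n$, and let
$f \in \mathcal{C}^d(G)$ with $\|f^{(d)}\|_{\Op,\infty} \le 1$ and
$\int f\,d\mu = 0$. Put $c_d = 2\,(d!)^{1/d}$, and let $r \ge 1$. If
\begin{equation}\label{condA}
\|f^{(k)}\|_{\Op,2} \le (\sigma r)^{d-k}, \qquad k = 1,\dots,d-1,
\end{equation}
then, for all $0 \le c < c_d$,
\begin{equation}\label{expbound}
\int \exp\Big( \frac{c}{\sigma}\, |f|^{1/d} \Big)\, d\mu \le
\frac{\e^{3cr}}{(1 - c^2/c_d^2)^2}.
\end{equation}
The same holds with $C_d r$ in place of $r$ in \eqref{expbound} if, instead of
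\eqref{condA},
\begin{equation}\label{condB}
a_\cJ \le \sigma^{d-k}\, r^{d-|\cJ|}\, (\log \e r)^{-\theta_1(k,|\cJ|)},
\qquad \cJ \in P_k, \quad k = 1,\dots,d.
\end{equation}
For every $d$, the integral may be infinite at $c = c_d$, even if $r=1$.
\end{theorem}

For $r=1$ and $c = 1/5$, the right-hand side of \eqref{expbound} is less than
$2$, so the result of \cite{G-S} is included. To illustrate \eqref{condB}, let
$d\ge2$ and let the derivatives of order less than $d$ be centered. Checking
\eqref{condA} by way of Hilbert--Schmidt norms requires
$\|f^{(d)}\|_{\HS,2} \le r$. In \eqref{condB}, this norm may be as large as
$r^{d-1}$ up to logarithms, as long as the other norms are correspondingly
smaller.

As usual, the moment bounds translate into multilevel tail estimates.

\begin{corollary}\label{tails}
In the situation of Theorem \ref{main}, assume
$\|f^{(d)}\|_{\Op,\infty}<\infty$, and use this number as $a_\cJ$ for the
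partition of $\{1,\dots,d\}$ into singletons. For $t > 0$, set
$$
\eta_f(t) = \min_{1\le k \le d}\ \min_{\cJ \in P_k,\, a_\cJ \ne 0}\
\frac{\tau_\cJ}{(\log(\e + \tau_\cJ))^{\theta(k,|\cJ|)/|\cJ|}},
\qquad \tau_\cJ = \Big( \frac{t}{\sigma^k a_\cJ} \Big)^{1/|\cJ|}.
$$
Then $\mu(|f| \ge t) \le \e^2 \exp(-\eta_f(t)/C_d)$.
\end{corollary}

The proof of Theorem \ref{main} starts from \eqref{GS}. As in \cite{L}, the
task is then to bound expected operator norms by induction on the order. The
chaining used in \cite{L} relies on Gaussian tails. We replace it by a
dimension-free Poincar\'e-type inequality for tensor-valued functions
(Proposition \ref{tensor}), obtained by applying \eqref{PI} to suitable
nonlinear maps of the tensor.

Transferring a spectral gap through a nonlinear map goes back to
J.~Matou\v{s}ek \cite{Ma}. The principle that a norm costs only a power of the
logarithm of its distance to a Euclidean norm is due to A.~Naor (cf.~\cite{N}),
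who established it for finite Markov chains by interpolation. Our argument for
tensors of order at least three follows this principle. For matrices, bounds
with a logarithm of the dimension are known from \cite{A-B-Y, H-T}. We avoid
this loss by using a resolvent at a variable point, similar to the barriers in
\cite{B-S-S}.

\subsection*{Outline}
Section 2 contains the inequality for tensor-valued functions, followed by the
proofs of the results above. In Section 3, we apply them to polynomials in
dependent random variables.

\section{Proofs}

Let $Z, Z_1, Z_2, \dots$ be independent standard Gaussian vectors of the
appropriate dimensions. Regarding a tensor $T$ of order $k$ as a multilinear
form, put
$$
N_q(T) = \big( \E\, |T[Z_1,\dots,Z_k]|^q \big)^{1/q}, \qquad q \ge 2.
$$
By hypercontractivity, $|T|_\HS \le N_q(T) \le q^{k/2}|T|_\HS$. Following
\cite{A-W}, we use $N_q$ to handle all partitions at once. Indeed,
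Lata{\l}a's theorem \cite{L} states that
\begin{equation}\label{Lat}
C_k^{-1} \sum_{\cJ \in P_k} q^{|\cJ|/2}\, |T|_\cJ \le N_q(T) \le
C_k \sum_{\cJ \in P_k} q^{|\cJ|/2}\, |T|_\cJ .
\end{equation}

Since $\mu$ need not have a density, we first specify how \eqref{PI} extends to
non-smooth functions. The variance of a vector-valued function is the sum of
the variances of its coordinates.

\begin{lemma}\label{lip}
Assume \eqref{PI}. Let $g \colon G \to \R^m$ be locally Lipschitz with
$\sum_i |\partial_i g|^2 \le u^2$ Lebesgue-almost everywhere, where
$u \in L^2(\mu)$ is continuous and non-negative. Then $g \in L^2(\mu)$ and
$\Var_\mu(g) \le \sigma^2 \int u^2 d\mu$.
\end{lemma}

\begin{proof}
It suffices to bound $\frac12 \iint |g(x)-g(y)|^2 d\mu(x) d\mu(y)$. By
truncation of the coordinates and Fatou's lemma, we may assume $g$ to be
bounded. Let $(\chi_j)_{j \ge 1}$ be a locally finite smooth partition of unity
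on $G$ with compact supports, and let $\varepsilon>0$. Mollifying $g$ near the
support of $\chi_j$, we obtain a smooth $g_j$ such that, on this support,
$$
|g_j'|_\HS \le u + \varepsilon, \qquad
(1+|\nabla\chi_j|)\,|g_j-g| \le 2^{-j}\varepsilon .
$$
The function $\tilde g = \sum_j \chi_j g_j$ has the derivative
$\sum_j \chi_j g_j' + \sum_j (g_j-g)\otimes\nabla\chi_j$. Hence
$|\tilde g - g| \le \varepsilon$ and $|\tilde g'|_\HS \le u + 2\varepsilon$.
Now apply \eqref{PI} to the coordinates of $\tilde g$ and let
$\varepsilon \to 0$.
\end{proof}

The next lemma describes the test functions we shall use.

\begin{lemma}\label{odd}
Assume \eqref{PI}, and let $E$ be a finite-dimensional Euclidean space. Let
$\Psi \colon E \to E$ be $\mathcal{C}^1$-smooth outside the origin, with
$\Psi(\lambda T) = \lambda\Psi(T)$ for all $\lambda \in \R$. Let
$F \colon G \to E$ be $\mathcal{C}^1$-smooth, and suppose that
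$$
\sum_{i=1}^n |D\Psi(T)\, \partial_i F(x)|^2 \le u(x)^2
\qquad \text{for all } T \ne 0,\ x \in G,
$$
with $u$ as in Lemma \ref{lip}. Then
$$
\iint |\Psi(F(x)-F(y))|^2\, d\mu(x)\, d\mu(y) \le 2\sigma^2 \int u^2\, d\mu .
$$
\end{lemma}

\begin{proof}
By homogeneity, $\Psi$ is odd and Lipschitz. Its convolution $\Psi_\varepsilon$
with an even mollifier is odd and smooth, and by Jensen's inequality it
satisfies the derivative bound for all $T$. Let $g(x,y)$ be obtained from
$\Psi_\varepsilon(F(x)-F(y))$ by truncating each coordinate at $\pm M$. Since
$g(y,x) = -g(x,y)$, the function $g$ has mean zero under $\mu\otimes\mu$. The
subadditivity of the variance and Lemma \ref{lip}, applied in each of the two
variables, give $\iint |g|^2 d\mu\, d\mu \le 2\sigma^2\int u^2 d\mu$. It remains
to let $M \to \infty$ and $\varepsilon \to 0$, using Fatou's lemma.
\end{proof}

We now come to the main step. If $F$ takes values in the tensors of order $b$,
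we regard its derivative $F' = (\partial_i F)_{i \le n}$ as a tensor of order
$b+1$.

\begin{proposition}\label{tensor}
Assume \eqref{PI}, and let
$F \colon G \to \R^{n_1}\otimes\dots\otimes\R^{n_b}$ be $\mathcal{C}^1$-smooth
with $\|F'\|_{\HS,2}<\infty$. Then, for all $s \ge 1$,
$$
s^b\, \Big\| F - \int F\, d\mu \Big\|_{\Op,2} \le C_b\, \sigma\, \ell_b(s)
\sum_{\cJ \in P_{b+1}} s^{|\cJ|}\, \|F'\|_{\cJ,2},
$$
where $\ell_b(s) = 1$ for $b \le 2$ and $\ell_b(s) = \sqrt{\log \e s}$ for
$b \ge 3$.
\end{proposition}

\begin{proof}
Lemma \ref{lip} shows that $F \in L^2(\mu)$ and settles the case $b=1$. In
general, by Jensen's inequality, it suffices to bound $s^b\Delta$, where
$$
\Delta^2 = \iint |F(x)-F(y)|_\Op^2\, d\mu(x)\, d\mu(y).
$$
Spaces of tensors are equipped with the Hilbert--Schmidt inner product. For a
fixed $x \in G$, we write $A_i = \partial_i F(x)$.

\smallskip
\emph{The case $b=2$.} Passing to
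$\left(\begin{smallmatrix} 0 & F \\ F^T & 0 \end{smallmatrix}\right)$ preserves
the left-hand side and at most doubles the right-hand side. We may therefore
assume that $F$ takes values in the space $E$ of symmetric matrices of some
size. Put $h_j = h_j(x) = \max_{|\cJ|=j} |F'(x)|_\cJ$ for $j=1,2,3$.

Let $\psi(\lambda) = \lambda/(1-\lambda^2)$ for $|\lambda|<1$. For
$T \in E\setminus\{0\}$, the function $z \mapsto \tr \psi(T/z)^2$ decreases from
$\infty$ to $0$ on $(|T|_\Op,\infty)$, with a strictly negative derivative.
Hence the equation
\begin{equation}\label{barrier}
\tr \psi(T/z)^2 = s^2
\end{equation}
defines a smooth function $z = z(T) > |T|_\Op$. Set
$$
\Psi(T) = z\, \psi(T/z), \qquad \Psi(0)=0.
$$
This map is homogeneous as required in Lemma \ref{odd}, and
\begin{equation}\label{size}
|\Psi(T)|_\HS = sz \ge s\,|T|_\Op .
\end{equation}

To estimate $D\Psi(T)$, we work in an orthonormal eigenbasis of $S = T/z$, with
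eigenvalues $\lambda_\alpha \in (-1,1)$. Write
$\psi_\alpha = \psi(\lambda_\alpha)$ and $\psi'_\alpha = \psi'(\lambda_\alpha)$,
so that $\sum_\alpha \psi_\alpha^2 = s^2$. Differentiating $\Psi$ and
\eqref{barrier}, and using
$\psi(\lambda) - \lambda\psi'(\lambda) = -2\lambda\psi(\lambda)^2$, we obtain
\begin{equation}\label{DPsi}
D\Psi(T)A = D\psi(S)A - 2S\psi(S)^2 \sum_\alpha \gamma_\alpha A_{\alpha\alpha},
\qquad
\gamma_\alpha =
\frac{\psi_\alpha\psi'_\alpha}{\sum_\beta \lambda_\beta\psi_\beta\psi'_\beta}.
\end{equation}

The operator $D\psi(S)$ multiplies the entry $A_{\alpha\beta}$ by the divided
difference of $\psi$ at $\lambda_\alpha, \lambda_\beta$, which equals
$$
\frac{1+\lambda_\alpha\lambda_\beta}{(1-\lambda_\alpha^2)(1-\lambda_\beta^2)}.
$$
As $1/(1-\lambda^2) = 1+\lambda\psi(\lambda) \le 1+|\psi(\lambda)|$, the square
of this factor is at most $16(1+\psi_\alpha^2)(1+\psi_\beta^2)$. The numbers
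$m_{\alpha\beta} = \sum_i (A_i)_{\alpha\beta}^2$ are symmetric in
$\alpha,\beta$ and satisfy
$$
\sum_{\alpha,\beta} m_{\alpha\beta} = h_1^2, \qquad
\sum_\beta m_{\alpha\beta} \le h_2^2, \qquad m_{\alpha\beta} \le h_3^2 .
$$
Consequently,
\begin{equation}\label{first}
\sum_i |D\psi(S)A_i|_\HS^2 \le 16\,\big( h_1^2 + 2s^2h_2^2 + s^4h_3^2 \big).
\end{equation}

In the second term of \eqref{DPsi}, we have $|2S\psi(S)^2|_\HS \le 2s^2$. We
split the sum over $\alpha$ into two parts. Since
$\sum_\alpha |\lambda_\alpha\gamma_\alpha| = 1$, the $\gamma_\alpha$ with
$|\lambda_\alpha|>1/2$ have $\ell^1$-norm at most $2$. Since
$\lambda\psi(\lambda)\psi'(\lambda) \ge \psi(\lambda)^2$, the denominator of
$\gamma_\alpha$ is at least $s^2$. Moreover, $0<\psi' \le 3$ on $[-1/2,1/2]$.
So the remaining $\gamma_\alpha$ have $\ell^2$-norm at most $3/s$. For the first
part we use $m_{\alpha\alpha} \le h_3^2$, and for the second part we use that
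$\sum_i \langle A_i,B\rangle^2 \le h_2^2\,|B|_\HS^2$ for every matrix $B$. By
the triangle inequality,
\begin{equation}\label{second}
\Big( \sum_i \Big( \sum_\alpha \gamma_\alpha (A_i)_{\alpha\alpha} \Big)^2
\Big)^{1/2} \le 2h_3 + \frac{3h_2}{s}.
\end{equation}
By \eqref{DPsi}--\eqref{second}, Lemma \ref{odd} applies with
$u = 12\,(h_1 + sh_2 + s^2h_3)$. In view of \eqref{size}, it gives
$s\Delta \le \sqrt2\,\sigma\|u\|_2$. Multiplying by $s$ proves the claim for
$b=2$.

\smallskip
\emph{The case $b \ge 3$.} Let $E = \R^{n_1}\otimes\dots\otimes\R^{n_b}$,
$q = 2s^2$ and $\Phi = \frac12 N_q^2$. The function $\Phi$ is convex and
differentiable on $E$, with $\nabla\Phi(0)=0$, and it is $\mathcal{C}^2$-smooth
outside the origin. Abbreviate $\hat S = S[Z_1,\dots,Z_b]$. For $S \ne 0$,
\begin{align*}
\langle \Phi''(S)A,A\rangle
&= (q-1)\,N_q(S)^{2-q}\; \E\,|\hat S|^{q-2}\hat A^2\\
&\quad - (q-2)\,N_q(S)^{2-2q}\,\big( \E\,|\hat S|^{q-2}\hat S\hat A \big)^2 .
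\end{align*}
We drop the last term, sum over $A = A_i$, and then apply H\"older's
inequality. This yields
\begin{equation}\label{smooth}
\sum_i \langle \Phi''(S)A_i,A_i\rangle \le
(q-1)\, \Big( \E \Big( \sum_i \hat A_i^2 \Big)^{q/2} \Big)^{2/q}
\le C\, N_q(F'(x))^2 .
\end{equation}
For the last step, note that given $Z_1,\dots,Z_b$, the variable
$F'(x)[Z_1,\dots,Z_{b+1}]$ is centered Gaussian with variance
$\sum_i \hat A_i^2$, and that the $L^q$-norm of a standard Gaussian variable is
of order $\sqrt q$.

For $t>0$, consider the Moreau envelope
$$
\Phi_t(T) = \min_{S \in E} \Big\{ \Phi(S) + \frac{1}{2t}\,|T-S|_\HS^2 \Big\}.
$$
The minimizer $S_t = S_t(T)$ is the unique solution of
$S_t + t\nabla\Phi(S_t) = T$. Put $\Psi_t(T) = (T-S_t)/t$. This map is
homogeneous as required in Lemma \ref{odd}. If $T \ne 0$, then $S_t \ne 0$, and
$S_t$ is $\mathcal{C}^1$-smooth in $(t,T)$ by the implicit function theorem.
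With the positive semidefinite operator $H = \Phi''(S_t)$, we get
$$
D\Psi_t(T) = H(I+tH)^{-1}, \qquad
\partial_t\Phi_t(T) = -\tfrac12\,|\Psi_t(T)|_\HS^2 .
$$
Since $\lambda^2/(1+t\lambda)^2 \le \lambda/(4t)$ for $\lambda \ge 0$, it
follows from \eqref{smooth} that
$\sum_i |D\Psi_t(T)A_i|_\HS^2 \le C\,N_q(F'(x))^2/t$. Hence, by Lemma
\ref{odd},
\begin{equation}\label{scale}
\iint |\Psi_t(F(x)-F(y))|_\HS^2\, d\mu(x)\,d\mu(y) \le
\frac{C\sigma^2}{t} \int N_q(F')^2\, d\mu .
\end{equation}

Let $t_0 = q^{-b}$. As $N_q^2 \le |\cdot|_\HS^2/t_0$, we have
$$
\Phi_{t_0}(T) \ge \tfrac12 \min_S \big\{ N_q(S)^2 + N_q(T-S)^2 \big\}
\ge \tfrac14\, N_q(T)^2 .
$$
On the other hand, $\Phi_1(T) \le \frac12|T|_\HS^2$. Integrating
$\partial_t\Phi_t$ from $t_0$ to $1$, we arrive at
$$
N_q(T)^2 \le 2\,|T|_\HS^2 + 2\int_{t_0}^1 |\Psi_t(T)|_\HS^2\, dt .
$$
Now insert $T = F(x)-F(y)$. By Lemma \ref{lip} and \eqref{scale},
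$$
\iint N_q(F(x)-F(y))^2\, d\mu(x)\,d\mu(y) \le
\sigma^2\,(4 + Cb\log q) \int N_q(F')^2\, d\mu .
$$
Since $\log q \le 2\log \e s$, the claim follows by applying \eqref{Lat} on
both sides.
\end{proof}

Iterating Proposition \ref{tensor}, we can estimate the lower order terms in
\eqref{GS}.

\begin{lemma}\label{iter}
Under the assumptions of Theorem \ref{main}, for all $r \ge 1$ and
$m=1,\dots,d$,
$$
(\sigma r)^m\, \|f^{(m)}\|_{\Op,2} \le C_d \sum_{k=m}^d \sum_{\cJ \in P_k}
\sigma^k\, r^{|\cJ|}\, (\log \e r)^{\theta(k,|\cJ|)}\, a_\cJ .
$$
\end{lemma}

\begin{proof}
By Lemma \ref{lip}, all derivatives of $f$ up to order $d$ belong to
$L^2(\mu)$. Let $k<d$, and let $\cI \in P_k$ have $b$ blocks. Merging the
indices within each block turns $f^{(k)}$ into a tensor $F$ of order $b$ with
$|F|_\Op = |f^{(k)}|_\cI$. The partitions of the $b+1$ indices of $F'$
correspond to distinct elements of $P_{k+1}$ with the same number of blocks.
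Thus, by Proposition \ref{tensor}, for any $s \ge 1$,
\begin{equation}\label{step}
\|f^{(k)}\|_{\cI,2} \le a_\cI + C_d\,\sigma\,\ell_b(s)
\sum_{\cJ \in P_{k+1}} s^{|\cJ|-b}\, \|f^{(k+1)}\|_{\cJ,2}.
\end{equation}
Put $L = \sqrt{\log \e r} \in [1,r]$ and $w(k,j) = r^j L^{2\theta(k,j)}$. We
claim that $s\ge1$ can be chosen such that
\begin{equation}\label{weights}
w(k,b)\,\ell_b(s)\,s^{j-b} \le C_d\, w(k+1,j), \qquad j = 1,\dots,k+1.
\end{equation}

Let $\theta=\theta_1$. If $k \le 2$, take $s=r$, so that the left-hand side
equals $r^j$. If $k \ge 3$, take $s = r/L$. Then the left-hand side is at most
$r^bL^{k-b}\,L\,(r/L)^{j-b} = w(k+1,j)$.

Let $\theta=\theta_2$. If $b \le 2$, take $s=r$, which again gives $r^j$. If
$b \ge 3$, take $s = rL^{k-2}$. Then $\ell_b(s) \le \sqrt{k}\,L$, and the
left-hand side is at most $\sqrt k\, r^jL^\nu$ with
$$
\nu = (k-3)(b-2) + 1 + (k-2)(j-b) = (k-2)(j-2) + 3 - b \le 2\theta_2(k+1,j).
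$$

This proves \eqref{weights}. By \eqref{step}, the quantities
$M_k = \sigma^k\sum_{\cI \in P_k} w(k,|\cI|)\,\|f^{(k)}\|_{\cI,2}$ therefore
satisfy
$$
M_k \le \sigma^k \sum_{\cI \in P_k} w(k,|\cI|)\, a_\cI + C_d\, M_{k+1},
\qquad k<d.
$$
Since $(\sigma r)^m\|f^{(m)}\|_{\Op,2} \le M_m$, the lemma follows by iteration.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Insert Lemma \ref{iter} with $r=p$ into \eqref{GS}.
\end{proof}

The argument leading to \eqref{GS} in \cite{G-S} is more general. Suppose that
$\|g - \int g\,d\mu\|_p \le \kappa\|\nabla g\|_p$ for all locally Lipschitz $g$.
Applying this to $f$ and to the functions $|f^{(k)}|_\Op$, whose gradients have
modulus at most $|f^{(k+1)}|_\Op$, one obtains
\begin{equation}\label{kappa}
\Big\| f - \int f\,d\mu \Big\|_p \le \sum_{k=1}^{d-1} \kappa^k\|f^{(k)}\|_{\Op,2}
+ \kappa^d\|f^{(d)}\|_{\Op,p}.
\end{equation}
So if \eqref{PI} holds and $\kappa = \sigma r$ with $r \ge 1$, then Theorem
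\ref{main} is valid with $r$ in place of $p$ in all coefficients. For the
standard Gaussian measure, one may take $\kappa = \sqrt p$ by \cite{A-S}. We
use this in the next proof, in which an exponential ray is attached to each
point of the Gaussian space, in a direction of fast growth of $f$.

\begin{proof}[Proof of Theorem \ref{lower}]
For $k=1,\dots,d$, choose a Borel map $v_k \colon \R^n \to S^{n-1}$ with
$$
|f^{(k)}(x)[v_k(x),\dots,v_k(x)]| \ge \tfrac12\,\e^{-k}\,|f^{(k)}(x)|_\Op .
$$
By polarization, one may take the first suitable element of a dense sequence in
$S^{n-1}$. Put $v_0=0$. Let $Z$, $\xi$ and $U$ be independent, where $\xi$ is
standard exponential, $\mathbb{P}(U=0)=1/2$, and $\mathbb{P}(U=k)=1/(2d)$ for
$k=1,\dots,d$. We define $\mu$ as the distribution of
$$
X = Z + \xi\, v_U(Z).
$$

First we verify \eqref{PI}. For bounded smooth $h$, integration by parts and
the Cauchy--Schwarz inequality give $\E(h(\xi)-h(0))^2 \le 4\,\E h'(\xi)^2$,
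cf.\ \cite{B-L}. We use this conditionally on $Z$ and $U$, together with the
Gaussian Poincar\'e inequality. For bounded smooth $g$, we get
\begin{align*}
\Var_\mu(g) &\le 2\,\E\,(g(X)-g(Z))^2 + 2\Var g(Z)\\
&\le 8\,\E\,|\nabla g(X)|^2 1_{\{U \ne 0\}} + 4\,\E\,|\nabla g(X)|^2 1_{\{U=0\}}
\le 8\int |\nabla g|^2\,d\mu .
\end{align*}

Next, let $h(t) = \sum_{k \le d} \beta_k t^k$ be a polynomial. Since all norms
on the polynomials of degree at most $d$ are equivalent,
$$
(\E\,|h(\xi)|^p)^{1/p} \ge \Big( \e^{-p}\int_0^p |h(t)|^p\,dt \Big)^{1/p}
\ge \frac1\e \int_0^1 |h(pt)|\,dt \ge \frac{1}{C_d}\,\max_k\, p^k|\beta_k| .
$$
Write $M = \|f - \int f\,d\mu\|_p$. Applying the last bound on the event
$\{U=k\}$ to $h(t) = f(Z+tv_k(Z)) - \int f\,d\mu$, we obtain
$$
p^k\,\big( \E\,|f^{(k)}(Z)|_\Op^2 \big)^{1/2} \le C_d\,M, \qquad k=1,\dots,d.
$$
Now use \eqref{kappa} for the Gaussian measure, with the exponent $q=p^2$ and
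$\kappa=p$. As $f^{(d)}$ is constant, this gives
$$
\big( \E\,|f(Z)-\E f(Z)|^q \big)^{1/q} \le C_d\,M .
$$

If $g$ is a polynomial of degree at most $d$, then
$t \mapsto g(Z\cos t + Z_1\sin t)$ is an $L^q$-valued trigonometric polynomial
of degree at most $d$ and of constant norm. Bernstein's inequality at $t=0$
yields $\E\,|g^{(1)}(Z)[Z_1]|^q \le d^q\,\E\,|g(Z)|^q$. We apply this $k$ times,
starting with $g = f - \E f(Z)$ and conditioning on the vectors $Z_i$ already
introduced. It follows that $(\E\,N_q(f^{(k)}(Z))^q)^{1/q} \le C_d M$. Hence, by
\eqref{Lat},
\begin{equation}\label{gauss}
p^{|\cJ|}\;\E\,|f^{(k)}(Z)|_\cJ \le C_d\,M, \qquad \cJ \in P_k,\quad k=1,\dots,d.
\end{equation}

Finally, for $\cJ \in P_k$, let $\cJ_j \in P_{k+j}$ arise from $\cJ$ by adding
$j$ singletons. Expanding $f^{(k)}(X)$ around $Z$ and using $\E\,\xi^j = j!$, we
see that
$$
\Big| \int f^{(k)} d\mu \Big|_\cJ \le \sum_{j=0}^{d-k} \E\,|f^{(k+j)}(Z)|_{\cJ_j}.
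$$
Since $|\cJ_j| \ge |\cJ|$, the assertion follows from \eqref{gauss}.
\end{proof}

For Theorem \ref{expo}, we expand $f$ around a set of large measure, as is
classical for Gaussian chaos (cf.\ \cite{A-G}). We combine this with the
recursion for the Laplace transform from \cite{A-S}.

\begin{proof}[Proof of Theorem \ref{expo}]
By Lemma \ref{iter}, condition \eqref{condB} implies
$\|f^{(k)}\|_{\Op,2} \le C_d(\sigma r)^{d-k}$, and hence \eqref{condA} with
$C_d r$ in place of $r$. So assume \eqref{condA}. By Lemma \ref{lip}, it also
holds for $k=0$, where $|f^{(0)}|_\Op=|f|$. Chebyshev's inequality shows that
the set
$$
K = \big\{ x \in G \colon |f^{(k)}(x)|_\Op \le (2\sigma r)^{d-k}
\text{ for } k=0,\dots,d-1 \big\}
$$
satisfies $\mu(G\setminus K) \le \sum_{j \ge 1} 4^{-j} = 1/3$.

Let $\rho(x) \in [0,\infty]$ be the infimum of the lengths of polygonal paths in
$G$ from $K$ to $x$. Along such a path, the increment of $|f^{(k)}|_\Op$ is at
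most the integral of $|f^{(k+1)}|_\Op$. Using this for $k=d-1,\dots,0$, and then
$(d-k)! \le (d!)^{(d-k)/d}$, we obtain
$$
|f| \le \sum_{k=0}^d (2\sigma r)^{d-k}\,\frac{\rho^k}{k!}
\le \Big( 2\sigma r + \frac{\rho}{(d!)^{1/d}} \Big)^d .
$$
With $\lambda = 2c/c_d < 2$, this means that
\begin{equation}\label{pointwise}
\frac c\sigma\,|f|^{1/d} \le 2cr + \frac{\lambda\rho}{\sigma}.
\end{equation}

For $M>0$, the function $g = \min(\rho/\sigma, M)$ is locally Lipschitz with
constant $1/\sigma$, so that $\Var_\mu(g) \le 1$. As $g$ vanishes on $K$, its
mean $m$ satisfies $m^2 \le \frac13\int g^2 d\mu \le \frac13(1+m^2)$. In
particular, $m \le 1$. Let $V(\lambda) = \int \e^{\lambda(g-m)} d\mu$. Lemma
\ref{lip}, applied to $\e^{\lambda g/2}$, gives
$(1-\lambda^2/4)\,V(\lambda) \le V(\lambda/2)^2$. Since
$V(2^{-j}\lambda)^{2^j} \to 1$, iteration and Bernoulli's inequality lead to
$$
V(\lambda) \le \prod_{j \ge 0} \Big( 1 - 4^{-j}\,\frac{\lambda^2}{4} \Big)^{-2^j}
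\le \Big( 1 - \frac{\lambda^2}{4} \Big)^{-2}.
$$
Letting $M \to \infty$, we find that $\rho$ is finite $\mu$-almost everywhere
and that
$\int \e^{\lambda\rho/\sigma} d\mu \le \e^\lambda(1-c^2/c_d^2)^{-2}$. Together
with \eqref{pointwise} and $\lambda \le c \le cr$, this proves
\eqref{expbound}.

For the last assertion, let $d\mu = \frac12\e^{-|x|}dx$ on $\R$, which satisfies
\eqref{PI} with $\sigma=2$, cf.\ \cite{B-L}. Let $f$ be the polynomial with
$f^{(d)}=1$ for which $f, f^{(1)},\dots,f^{(d-1)}$ have mean zero. By Lemma
\ref{lip}, condition \eqref{condA} holds with $r=1$. However,
$c_d|f(x)|^{1/d}/\sigma = |x|+O(1)$, so the integral diverges for $c=c_d$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{tails}]
Let $p = \eta_f(t)/B$ with $B \ge \e$ to be chosen. If $p<2$, the asserted bound
with $C_d=B$ is trivial. Otherwise, note that $\e p \le \tau_\cJ$ whenever
$a_\cJ\ne0$. Hence
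$$
\sigma^k\,p^{|\cJ|}\,(\log \e p)^{\theta(k,|\cJ|)}\,a_\cJ \le t/B
$$
for all $k$ and $\cJ \in P_k$. By Theorem \ref{main}, we have $\e\|f\|_p \le t$
once $B$ is large enough in terms of $d$. Markov's inequality then gives
$\mu(|f| \ge t) \le \e^{-p}$.
\end{proof}

\section{Applications}

Let $\mu$ be a probability measure on $\R^n$ satisfying \eqref{PI}. No
independence of the coordinates is assumed. For a symmetric tensor
$A = (a_{i_1\dots i_d}) \ne 0$, there is a unique polynomial $Q_A$ with
$$
Q_A^{(d)} = A, \qquad \int Q_A^{(k)}\,d\mu = 0 \quad (k=0,\dots,d-1).
$$
It is obtained from $A[x,\dots,x]/d!$ by subtracting terms of degree
$d-1,\dots,0$ in turn. If the coordinates are independent and centered and $A$
vanishes on all diagonals, $Q_A$ is the multilinear polynomial considered in
\cite{G-S}, Section 3. If $d=3$ and $\mu$ is centered with covariance matrix
$\Sigma$, then
$$
Q_A(x) = \frac16\,A[x,x,x] - \frac12\sum_{i,j,k} a_{ijk}\,\Sigma_{ij}\,x_k
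- \frac16\int A[y,y,y]\,d\mu(y).
$$
In degree three, Corollary \ref{tails} gives the following inequality of
Hanson--Wright type.

\begin{proposition}\label{cubic}
Assume \eqref{PI}, and let $d=3$. For all $t \ge 0$,
$$
\mu\big( |Q_A| \ge \sigma^3 t \big) \le \e^2 \exp\bigg( -\frac1C \min\bigg(
\frac{t}{|A|_\HS},\ \frac{t^{1/2}}{|A|_{\{1\}\{2,3\}}^{1/2}},\
\frac{t^{1/3}}{|A|_\Op^{1/3}} \bigg) \bigg).
$$
\end{proposition}

In any degree, a polynomial with well spread coefficients has exponential tails
on a long interval, just like a Lipschitz function. Here the logarithms affect
only the length of the interval.

\begin{proposition}\label{spread}
Assume \eqref{PI}, and suppose that $|A|_\cJ \le R^{1-|\cJ|}\,|A|_\HS$ for some
$R \ge 1$ and all $\cJ \in P_d$. Then
$$
\mu\big( |Q_A| \ge t\,\sigma^d\,|A|_\HS \big) \le \e^2\,\e^{-t/C_d}
\qquad \text{for } \ 0 \le t \le R\,(\log \e R)^{-(d-3)_+/2}.
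$$
\end{proposition}

\begin{proof}
Let $R_0$ be the right endpoint of the interval. For $2 \le p \le R_0$ and
$1\le j\le d$,
$$
p^j\,(\log \e p)^{\theta_2(d,j)}\,R^{1-j} \le p\,(p/R_0)^{j-1} \le p .
$$
So Theorem \ref{main} with $\theta=\theta_2$ yields
$\|Q_A\|_p \le B\,p\,\sigma^d|A|_\HS$, where $B \ge 1$ depends on $d$ only. Now
apply Markov's inequality with $p = t/(\e B)$. If this number is less than $2$,
the claim is trivial.
\end{proof}

For instance, let the $a_{i_1\dots i_d}$ with $i_1<\dots<i_d$ be independent
random signs, extended symmetrically and by zero on the diagonals. Then
$|A|_\HS$ is of order $n^{d/2}$. Every block of $\cJ$ has at most $d-|\cJ|+1$
elements, so the usual net argument gives
$\E\,|A|_\cJ \le C_d\,n^{(d-|\cJ|+1)/2}$. Hence, for large $n$, at least half of
all choices of signs satisfy the assumption of Proposition \ref{spread} with
$R = \sqrt n/C_d$. The conclusion then holds for all measures satisfying
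\eqref{PI}. On the same interval and for $d\ge3$, the inequality \eqref{AW} only
gives an exponent of order $t^{2/(d+1)}$, and the Hilbert--Schmidt estimate from
\cite{G-S} gives one of order $t^{1/(d-1)}$.

\begin{thebibliography}{A-B-W}

\bibitem[A-B-W]{A-B-W} Adamczak, R., Bednorz, W., Wolff, P.:
\textit{Moment estimates implied by modified log-Sobolev inequalities}.
ESAIM Probab. Stat. 21 (2017), 467--494.

\bibitem[A-W]{A-W} Adamczak, R., Wolff, P.:
\textit{Concentration inequalities for non-Lipschitz functions with bounded
derivatives of higher order}.
Probab. Theory Related Fields 162 (2015), 531--586.

\bibitem[A-S]{A-S} Aida, S., Stroock, D.:
\textit{Moment estimates derived from Poincar\'e and logarithmic Sobolev
inequalities}. Math. Res. Lett. 1 (1994), 75--86.

\bibitem[A-B-Y]{A-B-Y} Aoun, R., Banna, M., Youssef, P.:
\textit{Matrix Poincar\'e inequalities and concentration}.
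Adv. Math. 371 (2020), 107251.

\bibitem[A-G]{A-G} Arcones, M.\,A., Gin\'e, E.:
\textit{On decoupling, series expansions, and tail behavior of chaos
processes}. J. Theoret. Prob. 6 (1993), 101--122.

\bibitem[B-S-S]{B-S-S} Batson, J., Spielman, D.\,A., Srivastava, N.:
\textit{Twice-Ramanujan sparsifiers}. SIAM J. Comput. 41 (2012), 1704--1721.

\bibitem[B-G-S]{B-G-S} Bobkov, S.\,G., G\"otze, F., Sambale, H.:
\textit{Higher order concentration of measure}.
Commun. Contemp. Math. 21 (2019), 1850043.

\bibitem[B-L]{B-L} Bobkov, S.\,G., Ledoux, M.:
\textit{Poincar\'e's inequalities and Talagrand's concentration phenomenon for
the exponential distribution}.
Probab. Theory Related Fields 107 (1997), 383--400.

\bibitem[G-S]{G-S} G\"otze, F., Sambale, H.:
\textit{Higher order concentration in presence of Poincar\'e-type
inequalities}. High Dimensional Probability VIII, Progress in Probability 74
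(2019), 55--69. arXiv:1803.05190.

\bibitem[H-T]{H-T} Huang, D., Tropp, J.\,A.:
\textit{From Poincar\'e inequalities to nonlinear matrix concentration}.
Bernoulli 27 (2021), 1724--1744.

\bibitem[L]{L} Lata{\l}a, R.:
\textit{Estimates of moments and tails of Gaussian chaoses}.
Ann. Probab. 34 (2006), 2315--2331.

\bibitem[Ma]{Ma} Matou\v{s}ek, J.:
\textit{On embedding expanders into $\ell_p$ spaces}.
Israel J. Math. 102 (1997), 189--197.

\bibitem[Me]{Me} Meller, R.:
\textit{Moment estimates for chaoses with regular moment growth}.
Preprint, arXiv:2610.05829.

\bibitem[N]{N} Naor, A.:
\textit{An average John theorem}. Geom. Topol. 25 (2021), 1631--1717.

\bibitem[S]{S} Sambale, H.:
\textit{Some notes on higher order concentration of measure}.
Preprint, arXiv:2507.08692.

\end{thebibliography}
\end{document}
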